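# The Price of Imbalance in Self-Supervised Learning: From Sharp Sample Thresholds to an Optimal Reweighting Cascade

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-supervised methods for imbalanced data try to emphasize the samples that contain rare features without knowing which samples these are. We determine how much such methods can gain in the high-dimensional sparse coding model, for an arbitrary joint law of the feature occurrences. Consider $n$ positive pairs in dimension $D$ with noise level $\sigma$. Starting from $S=\emptyset$, add feature $j$ to $S$ whenever

$$n\;\mathbb E\big[\Pr(j\text{ is present}\mid\text{the features in }S)^2\big]>\sigma^4D/4 .$$

Given these conditional probabilities, a reweighted spectral algorithm recovers the features that this cascade reaches, using labels only to break ties. It attains the exact constant when the probabilities are small, and it is always within a factor $\log^2D$. No feature beyond the cascade can be learned with $D^{0.8}$ matrix–vector products with the data. This unconditional bound covers gradient training with any loss, reweighting or pruning rule. Polynomials of degree $D^{0.1}$ fail at the same threshold. For independent features, rebalancing cannot improve even the leading constant. For Zipf classes with exponent $\alpha$, the number of learnable classes grows as $n^{1/(\alpha+1)}$, between $n^{1/(2\alpha)}$ for unweighted PCA and $n^{1/\alpha}$ with labels.

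## 1 Introduction

Contrastive learning builds representations from unlabeled pairs of views, and the corpora it is trained on are usually long-tailed. A supervised learner can respond by giving rare classes more weight. A self-supervised learner has to discover which samples deserve that weight, although this seems to require the very features it has not yet learned.

Pruning is one proposed way around this difficulty (Jiang et al., 2021). Liao et al. (2026) study it in the sparse coding model of Wen and Li (2021). In their account, masking small neurons raises the loss on samples with minority features, so pruning acts as an implicit reweighting. Their analysis assumes enough data for empirical gradients to match population gradients. It therefore leaves open the question that motivates rebalancing: *on a dataset of a given size, which rare features can any label-free method rescue?*

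We answer this question for every joint law of the feature occurrences, including independent features, exclusive classes and hierarchies. There are three **contributions**.

**First, we give an algorithm that follows an explicit cascade.** It uses the features learned so far to predict where a new feature occurs, and it reweights the samples accordingly. It then recovers the new feature on every sample (Theorem 3.1).

**Second, we prove that the cascade cannot be overtaken.** The lower bound has the same leading constant as the algorithm. It holds for all adaptive matrix–vector algorithms with up to $D^{0.8}$ queries, a class that contains both our algorithm and network training (Theorem 3.2). A separate argument covers low-degree polynomials, which read the entire dataset (Theorem 3.3).

**Third, we show that the price of imbalance depends on how features occur together.** A feature of frequency $p$ needs a sample size proportional to $1/p^2$ when features are independent, and nearly proportional to $1/p$ in a hierarchy. Exclusive classes lie in between and obey a scaling law of their own (Corollaries 3.4 and 3.5).

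### 1.1 Related Work

**Imbalance in Self-Supervised Learning:** Liu et al. (2021) find that self-supervised representations are relatively robust to imbalance, and they propose a reweighted regularizer. Jiang et al. (2021) and Liao et al. (2026) use pruning. These works study particular methods and do not bound what other methods could achieve.

**Spectral Thresholds and Sequential Learning:** With $S=\emptyset$, our condition is the threshold of Baik, Ben Arous and Péché (2005). Our spectral analysis uses the finite-rank perturbation method (Benaych-Georges and Nadakuditi, 2012), and our weights resemble those of Hong et al. (2023) for heteroscedastic PCA. Removing large clusters to expose small ones is the peeling strategy of Ailon, Chen and Xu (2013). The closest conceptual precedent is the "grand staircase" of Troiani et al. (2024), in which learned directions lower the message-passing threshold for the remaining ones. That work treats supervised multi-index models of fixed rank.

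**Computational Lower Bounds:** Lesieur et al. (2016) predicted the computational threshold for balanced Gaussian mixtures. Even, Giraud and Verzelen (2025) prove a corresponding low-degree bound, building on Schramm and Wein (2022). Sohn and Wein (2025) obtain sharp low-degree thresholds, including for spikes of growing rank with i.i.d. entries. Simchowitz, El Alaoui and Recht (2018) prove matrix–vector lower bounds for PCA, and Celentano, Montanari and Wu (2020) bound general first-order methods with a fixed number of iterations. To our knowledge, matching thresholds were not known for a growing number of features with arbitrary frequencies and dependence.

## 2 Problem Formulation and Algorithm

**Data.** We observe $n$ independent positive pairs $(Mz_i+\sigma\xi_i,\ Mz_i+\sigma\xi_i^+)$. Here $M\in\mathbb R^{D\times d}$ is the dictionary, $z_i\in\{0,\pm1\}^d$ is the latent signal, and the noise vectors are independent standard Gaussians. This is the one-token form of the model of Liao et al., who write $d_1$ for $D$.

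The difference of the two views is pure noise and is independent of their sum, so we may reveal it to the algorithm. Let $x_i$ be the sum divided by $\sqrt2\sigma$. The matrix with rows $x_i$ is

$$X=\mu ZM^\top+\Xi,\qquad \mu=\frac{\sqrt2}{\sigma},\qquad\text{and we put}\quad n_0=\frac{D}{\mu^4}=\frac{\sigma^4D}{4}, \tag{1}$$

where $\Xi$ has standard Gaussian entries. Feature $j$ has frequency $p_j=\Pr(z_j\ne0)$. For $j\notin S\subseteq[d]$, define

$$\pi_{j,S}=\Pr\big(z_j\neq0\ \big|\ (|z_k|)_{k\in S}\big),\qquad \chi_j(S)=\mathbb E[\pi_{j,S}^2]. \tag{2}$$

**Learning Goal.** Let $\mathrm{BReLU}_b(s)=(s-b)_+-(-s-b)_+$. A neuron $(u,b)$ *detects* feature $j$ if, on a fresh sample $x$, the sign of $\mathrm{BReLU}_b(\langle u,x\rangle)$ equals $z_j$ with high probability, up to one global sign. "With high probability" always means with probability $1-D^{-\omega(1)}$.

The number $n_0$ is the scale of the supervised problem. Averaging $N$ labeled occurrences estimates $M_j$ with squared error about $D/(\mu^2N)$. The resulting neuron has signal-to-noise ratio of order $\min\{\mu^2,N/n_0\}$. Supervised learning therefore takes about $n_0/p_j$ samples, up to logarithms.

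**Query Algorithms.** A *$q$-query algorithm* adaptively requests at most $q$ products $Xw$ or $X^\top u$. Its other computations are unrestricted. If a network reads its inputs through a linear first layer of width $m$, one training step uses at most $2m$ queries. This holds for any batch size, later layers, loss, sample weights and pruning mask. In particular, it holds for the pruning algorithm of Liao et al. with one token and a fixed value matrix.

A *reference* for feature $k$ is an extra pair that is known to have $z=e_k$. Averaging $\ell$ references gives $\bar M_k\sim\mathcal N(M_k,I/(\mu^2\ell))$.

**Reweighting Algorithm.** Put $Q=D^{1/100}$ and fix $\epsilon\in(0,1)$. The algorithm follows a list of steps $(j,S)$, where each $S$ consists of features from earlier steps.

> **Algorithm 1: Cascaded Reweighting**
>
> Split the samples into $\lceil8/\epsilon\rceil$ nearly equal folds. For each step $(j,S)$ and each fold, let $I$ be the samples outside the fold.
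>
> 1. **Reweight.** For $i\in I$, let $\pi_i$ be $\pi_{j,S}$ evaluated on the decoded features of sample $i$. Set
> $$\rho=\frac{|I|\chi_j(S)}{n_0},\quad r_i=\frac{\mu^2\pi_i}{\rho},\quad \omega_i=\frac{r_i}{1+r_i},\quad C=\sum_{i\in I}\omega_ix_ix_i^\top,\quad \zeta^*=D+\sum_{i\in I}r_i.$$
> 2. **Train.** Start from a Gaussian $W\in\mathbb R^{D\times d}$ and repeat $W\leftarrow CW$ for $T=\lceil Q^2\rceil$ iterations.
> 3. **Prune.** Diagonalize the compression of $C$ to the column span of $W$. Keep the span $\mathcal U$ of the eigenvectors whose eigenvalues are within $D^{0.9}$ of $\zeta^*$.
> 4. **Select.** If $\dim\mathcal U=1$, let $u$ span $\mathcal U$. Otherwise take the shortest $u\in\mathcal U$ with $|\langle u,\bar M_k\rangle-\mathbf 1_{k=j}|\le1/(100d)$ for all $k$.
> 5. **Decode.** Let $b$ be half the largest value of $|\langle u,x_i\rangle|$ on the fold. Decode $z_{ij}$ on the fold as the sign of $\mathrm{BReLU}_b(\langle u,x_i\rangle)$.

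## 3 Theoretical Analysis

### 3.1 Key Insights of the Findings

**(K1). Learned features supply soft labels.** Small weights $\omega_i$ give feature $j$ a spectral signal $\mu^2\sum_i\omega_iz_{ij}^2$, against noise of order $(D\sum_i\omega_i^2)^{1/2}$. Among weights computed from $S$, the best ratio is $(n\chi_j(S)/n_0)^{1/2}$.

**(K2). A rare feature cannot supply its own weights.** A slightly aligned neuron produces slightly informative sample weights, which in turn improve the neuron. The gain of this loop is at most the ratio in (K1), whatever nonlinear processing is used. Below one, iterating the loop does not help.

**(K3). Rebalancing gains only from dependence.** We have $\chi_j(S)=p_j^2+\mathrm{Var}(\pi_{j,S})\le p_j$. The variance term is the entire benefit of rebalancing, and the upper value $p_j$ corresponds to knowing where the feature occurs.

### 3.2 Assumptions

The first assumption places no condition on which features occur together.

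**Assumption 3.1 (Latent Signal).** The support of $z$ has an arbitrary law. Given the support, the signs are independent and uniform.

The second describes a nearly orthonormal dictionary in a much larger ambient space. It includes the noise level $\sigma^2=\Theta(\sqrt{\log d}/d)$ of Liao et al. when $D$ is a large power of $d$.

**Assumption 3.2 (Dictionary and Dimensions).** The entries of $M$ are i.i.d. $\mathcal N(0,1/D)$. Moreover $d\le Q$, $\ \log^2D\le\mu^2\le Q$ and $n\le QD$, and $D$ is sufficiently large in terms of $\epsilon$.

By Jensen's inequality, $\chi_j(S)$ is nondecreasing in $S$. The following set therefore does not depend on the order of additions.

**Definition 3.1 (Cascade).** Start from $S=\emptyset$ and add any $j$ with $\chi_j(S)\ge t$, until none remains. The final set is $\mathcal C(t)$.

**Definition 3.2 (Steps).** A step $(j,S)$ is *admissible* if

$$n\chi_j(S)/n_0\ \ge\ \max\{1+\epsilon,\ \|\pi_{j,S}\|_\infty\log^2D\}. \tag{3}$$

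Put $\beta_k=\mathbb E[\pi_{j,S}z_k^2]/\chi_j(S)$, so that $\beta_j=1$. The step is *separated* if $|\beta_k-1|\ge1/Q$ for all $k\ne j$.

### 3.3 Formal Theoretical Results

Both assumptions are in force throughout.

#### 3.3.1 Features Inside the Cascade

Theorem 3.1 shows that every admissible step can be carried out without error. It is proved in Appendix C.

**Theorem 3.1 (Recovery).** *Run Algorithm 1 on a list of admissible steps, with $\ell=\lceil d^3\log D\rceil$ references per feature. It takes polynomial time and at most $D^{0.05}$ queries. With high probability, for every listed feature $j$, it decodes $|z_{ij}|$ correctly for all $i$ and produces a neuron that detects $j$. If all steps are separated, no references are needed.*

**Remark 1:** The algorithm always learns $\mathcal C(n_0\log^2D/n)$. It learns $\mathcal C((1+\epsilon)n_0/n)$ if the conditional probabilities along that cascade are at most $1/\log^2D$. When $\pi_{j,S}$ has only one nonzero value, the second requirement in (3) is $np_j\ge n_0\log^2D$, which is the supervised scale.

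#### 3.3.2 Features Outside the Cascade

The next two theorems concern any set $S$ satisfying

$$n\chi_j(S)\le(1-\epsilon)n_0\qquad\text{for all }j\notin S. \tag{4}$$

One such set is $\mathcal C((1-\epsilon)n_0/n)$. The proofs are in Appendices D and E.

**Theorem 3.2 (Query Lower Bound).** *Assume (4) and let $q,\ell\le D^{0.8}$. Give a $q$-query algorithm the latent law, the columns $Z_S$ and $M_S$, and $\ell$ references per feature. Let it output a subspace of dimension at most $q$, with orthogonal projection $\Pi$. With probability at least $1-1/D$,*

$$\mu\,\|\Pi M_{S^c}\|\le D^{-0.06}.$$

*On this event, deleting all features outside $S$ from a fresh sample $x$ changes the law of $\Pi x$ by at most $D^{-0.05}$ in total variation. The same holds for a uniformly random orthonormal dictionary.*

**Remark 2:** Take the subspace to be the span of a trained first layer. Whenever width times training steps is at most $D^{0.8}/2$, the whole network is insensitive to every feature outside the cascade. The bound allows far more queries and references than Theorem 3.1 uses.

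**Theorem 3.3 (Low-Degree Lower Bound).** *Assume (4) and let $j\notin S$. Let $F$ be a polynomial of degree at most $D^{0.1}$ in the $n$ pairs, whose coefficients may depend arbitrarily on $Z_S$ and $M_S$. Then*

$$\mathbb E\,(F-z_{1j}z_{2j})^2\ge(1-D^{-1/2})\,p_j^2 .$$

The trivial estimator $F=0$ has error $p_j^2$.

#### 3.3.3 The Price of Imbalance

We now evaluate the cascade in three cases, with proofs in Appendix F. "Learned" refers to Theorem 3.1, and "missed" refers to Theorems 3.2 and 3.3.

**Corollary 3.4.** *Suppose $np_j\ge n_0\log^2D$.*

*(a) **Independent features.** Put $n_j^*=n_0/p_j^2$. Feature $j$ is learned if $n\ge(1+\epsilon)n_j^*$ and missed if $n\le(1-\epsilon)n_j^*$.*

*(b) **Exclusive classes.** Suppose each sample has exactly one feature, and $p_1\ge p_2\ge\cdots$. The same conclusion holds with*

$$n_j^*=n_0\max_{k\le j}\frac{p_k+p_{k+1}+\dots+p_d}{p_k^2}.$$

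*(c) **Hierarchies.** Suppose the features form a tree and each support is a path starting at the root. If every node has at least $1/\log^2D$ times the frequency of its parent, then $j$ is learned once $n\ge2n_0\log^2D/p_j$.*

**Remark 3:** Part (a) is the setting of Liao et al. In their notation, the threshold for a minority feature is of order $(\epsilon_{\max}/\epsilon_{\min})^2$ times that for a majority feature. Uniform weights attain it. Pruning may change neuron magnitudes, but within the query budget no pruning ratio or scheme lowers this threshold.

**Corollary 3.5 (Scaling Law).** *Consider exclusive classes with $p_j=j^{-\alpha}/H$, where $\alpha>1$ is fixed and $H$ normalizes. Put*

$$J=\Big(\frac{(\alpha-1)\,n}{H\,n_0}\Big)^{1/(\alpha+1)},$$

*and suppose $\log^3D\le J=o(d)$. For large $D$, the first $(1-\epsilon)J$ classes are learned with no labels and no knowledge of the frequencies. All classes beyond $(1+\epsilon)J$ are missed.*

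The table compares this law with the classical spectral condition and with the supervised scale, whose exponent is that of Hutter (2021). We write $N=n/n_0$ and omit constants and logarithms.

| Method | Condition for class $j$ | Classes learned | Mass missed |
|---|---|---|---|
| Unweighted PCA | $Np_j^2>1$ | $N^{1/(2\alpha)}$ | $N^{-(\alpha-1)/(2\alpha)}$ |
| Optimal label-free rebalancing | $Np_j^2>\sum_{k\ge j}p_k$ | $N^{1/(\alpha+1)}$ | $N^{-(\alpha-1)/(\alpha+1)}$ |
| Supervised | $Np_j>1$ | $N^{1/\alpha}$ | $N^{-(\alpha-1)/\alpha}$ |

## 4 Limitation

The lower bounds concern query algorithms and low-degree polynomials, and do not exclude every polynomial-time algorithm. The model has one token, isotropic noise and independent signs, and $D$ must be a large power of $d$. We have not optimized the exponents. When some conditional probabilities are large, a factor $\log^2D$ remains between the bounds. For a general latent law, Algorithm 1 must be given the functions $\pi_{j,S}$. We do not show that InfoNCE training itself attains the threshold, and we report no experiments.

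## 5 Conclusion

In high-dimensional sparse coding, a cascade of conditional second moments determines which rare features can be learned without supervision. Rebalancing helps exactly to the extent that learned features predict where the others occur. The cascade gives a benchmark for practical methods, and a natural next question is which contrastive objectives follow it on their own.

## A Overview of the Appendix and Proof Sketch

Appendix B lists the standard tools. Appendix C shows that the weights place the target feature at the known eigenvalue $\zeta^*$, strictly above the noise spectrum. Decoding is exact, so errors do not accumulate along the cascade.

Appendix D makes (K2) rigorous. An adaptive algorithm influences its observations only through the overlaps of its queries with $Z$ and $M$. We round these overlaps and take a union bound over all their possible histories. For a fixed history, the observations reduce to two nonadaptive Gaussian channels.

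Appendix E expands the low-degree correlation over Eulerian multigraphs and shows that simple cycles dominate. Appendix F proves the corollaries.

## B Notations and Lemmas

Constants $c>0$ and those in $O(\cdot)$ may depend on $\epsilon$, and $\widetilde O$ also hides powers of $\log D$. Matrix norms are operator norms unless marked otherwise. Eigenvalues $\lambda_k$ are listed in decreasing order.

Besides Hoeffding's inequality, we use the following facts (Vershynin, 2018).

**Lemma B.1.**

(a) A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.

(b) The singular values of an $a\times b$ standard Gaussian matrix with $a\ge b$ lie in $\sqrt a\pm(\sqrt b+t)$ with probability at least $1-2e^{-t^2/2}$.

(c) (Hanson–Wright) If $y$ has independent centered coordinates of sub-Gaussian norm at most $\kappa$, then for $t\ge1$,
$$\Pr\big(|y^\top Ay-\mathbb Ey^\top Ay|>t\kappa^2\|A\|_F\big)\le2e^{-ct}.$$

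(d) (Sudakov–Fernique) If one centered Gaussian process has increment variances at most those of another, its expected supremum is at most that of the other.

**Lemma B.2** (Schramm and Wein, 2022, Fact 1.1 and Theorem 2.2). *Suppose we observe $Y+\Xi$, where $\Xi$ is standard Gaussian and independent of $(y,Y)$, and all moments are finite. Every polynomial $F$ of degree at most $K$ in the observations satisfies*

$$\mathbb E(F-y)^2\ge\mathbb Ey^2-\sum_{k=0}^K\frac1{k!}\sum_{e_1,\dots,e_k}\kappa(y,Y_{e_1},\dots,Y_{e_k})^2,$$

*where $\kappa$ is the joint cumulant and each $e_s$ ranges over the entries of $Y$.*

## C Proof of Theorem 3.1

### C.1 Useful Lemma

Lemma C.1 locates the noise spectrum, exhibits a good neuron near $\zeta^*$, and isolates its eigenvalue when the step is separated.

**Lemma C.1.** *Fix an admissible step $(j,S)$ and a set $I$ with $|I|\ge(1-\epsilon/4)n$. Form $C$ and $\zeta^*$ from the true supports. With high probability:*

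*(a) $\|C\|\le D^2$, $\ \zeta^*\le2D^{1.005}$ and $\lambda_{d+1}(C)\le\zeta^*-cD^{0.99}$.*

*(b) Some unit vector $w$ satisfies $\|Cw-\zeta^*w\|\le D^{0.55}$, $\ \mu\langle w,M_j\rangle\ge c\log D$, and $|\langle w,M_k\rangle|\le D^{-0.4}$ for $k\ne j$.*

*(c) Suppose the step is separated, and let $m_+=\#\{k:\beta_k>1\}$. Then the top $m_+$ eigenvalues exceed $\zeta^*+cD^{0.95}$, and $\lambda_{m_++2}(C)\le\zeta^*-cD^{0.95}$.*

**Proof.** All sums and rows below are indexed by $I$.

*Step 1: the weights.* By (3), we have $\rho\ge1+\epsilon/2$, and $\bar r=\mu^2\|\pi_{j,S}\|_\infty/\rho$ satisfies

$$1+\bar r\le3\mu^2/\log^2D\le Q. \tag{5}$$

Hoeffding's inequality, with summands at most $Q^2$, gives

$$\sum_ir_i^2=\frac D\rho+\widetilde O(D^{0.525}),\qquad \mu^2\sum_ir_iz_{ik}^2=D\beta_k+\widetilde O(D^{0.525})\quad\text{for all }k. \tag{6}$$

Condition on supports for which (6) holds. Then $\sum r_i^2\le D$ and $\zeta^*\le D+\sqrt{nD}\le2D^{1.005}$.

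Put $h=\epsilon/(100(1+\bar r))$, so that $h\ge cD^{-0.01}$. For $0<\gamma\le1+h$, define

$$t_i(\gamma)=\frac{\omega_i}{1-\gamma\omega_i}=\frac{r_i}{1-(\gamma-1)r_i},\qquad \zeta(\gamma)=\frac D\gamma+\sum_it_i(\gamma).$$

Then $\zeta(1)=\zeta^*$, $\ t_i'=t_i^2$ and $t_i\le r_i/(1-\epsilon/100)$. Since $1/\rho\le1-\epsilon/3$, (6) gives

$$\zeta'(\gamma)=-D/\gamma^2+\sum_it_i(\gamma)^2\le-\epsilon D/4. \tag{7}$$

This is where the sharp threshold enters.

*Step 2: an orthonormal dictionary.* Let $V=M(M^\top M)^{-1/2}$. Lemma B.1(b) gives $\|M-V\|=\widetilde O(\sqrt{d/D})$. Also $\|Z\|\le\sqrt{nd}$ and $\|X\|=O(D^{0.515})$, so $\|C\|\le D^2$.

Replacing $M$ by $V$ changes $X$ by $\widetilde O(Q^2)$, and hence changes $C$ by $\widetilde O(D^{0.535})$. The claimed bounds absorb these errors. We may therefore assume $M=V$ and rotate so that $M_k=e_k$.

With $\Omega=\mathrm{diag}(\omega_i)$, write

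$$\Omega^{1/2}X=[A,\ B],\qquad A=\Omega^{1/2}(\mu Z+G),\qquad B=\Omega^{1/2}\Xi',$$

where $G$ and $\Xi'$ are independent standard Gaussian matrices with $d$ and $D-d$ columns.

*Step 3: the noise edge.* We have $\|B\|=\sup u^\top\Xi'w$, over unit $w$ and $u=\Omega^{1/2}y$ with unit $y$. Compare this process with $\langle g,u\rangle+\|u\|\langle g',w\rangle$ for independent standard Gaussian $g,g'$. The increment variances of the latter are larger by

$$(\|u\|-\|u'\|)^2+2\big(\|u\|\|u'\|-\langle u,u'\rangle\big)\big(1-\langle w,w'\rangle\big)\ge0.$$

Omitting rows of weight zero, we have $\sum_iu_i^2/t_i(\gamma)+\gamma\|u\|^2\le1$. Cauchy–Schwarz therefore bounds the comparison process by $(\sum_it_i(\gamma)g_i^2+\|g'\|^2/\gamma)^{1/2}$. Lemma B.1(d) gives $\mathbb E\|B\|\le\sqrt{\zeta(\gamma)}$, and Lemma B.1(a) gives

$$\|B\|^2\le\zeta(1+h)+\widetilde O(D^{0.503}).$$

Put $\zeta_0=\zeta(1+h/2)$, which is less than $\zeta^*$. By (7),

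$$\zeta_0-\|B\|^2\ge chD\ge cD^{0.99}. \tag{8}$$

Since $\lambda_{d+1}(C)\le\|B\|^2$, part (a) follows.

*Step 4: the resolvent.* For $\theta\in[\zeta_0,3\zeta^*]$, define

$$R=(\theta-BB^\top)^{-1},\qquad f=\mathrm{tr}\,(\theta-B^\top B)^{-1},\qquad f_i=\xi_i^\top(\theta-B_{-i}^\top B_{-i})^{-1}\xi_i.$$

Here $\xi_i$ is row $i$ of $\Xi'$, and $B_{-i}$ is $B$ without row $i$. The Schur complement formula gives $\theta R_{ii}=1/(1-\omega_if_i)$.

The bound (8) also holds for $B_{-i}$, which is independent of $\xi_i$. By interlacing, deleting a row changes the trace by $O(D^{-0.99})$. Lemma B.1(c) then gives

$$|f_i-f|=\widetilde O(D^{-0.49}).$$

This holds for all $i$ and $\theta$ at once, by a union bound over a unit grid, because the derivatives in $\theta$ are $O(D^{-0.98})$.

The matrices $B^\top B$ and $BB^\top$ have the same nonzero spectrum. Hence

$$\theta f-(D-d)=\sum_i(\theta R_{ii}-1)=\sum_if_i\,t_i(f_i).$$

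On $(0,1+h]$, the derivative of $\gamma t_i(\gamma)$ is $O(r_i+r_i^2)$. Also $f\ge(D-d)/\theta\ge cD^{-0.005}$. Replacing each $f_i$ by $f$ and dividing by $f$ yields

$$|\theta-\zeta(f)|\le D^{0.53}\qquad\text{whenever }f\le1+3h/4. \tag{9}$$

At $\theta=3\zeta^*$ we have $f\le1/2$. If $f$ reached $1+3h/4$ on the interval, (7) and (9) would force $\theta<\zeta_0$. By continuity, (9) thus applies on the whole interval.

For $|\gamma-1|\le h/2$ and $\theta=\zeta(\gamma)$, (7) now gives $f_i=\gamma+O(D^{-0.47})$. Therefore

$$\theta\omega_iR_{ii}=t_i(f_i)=t_i(\gamma)+O(r_i^2D^{-0.47}). \tag{10}$$

*Step 5: the feature block.* Given the supports and $B$, the entries of $\mu Z+G$ are independent and centered. They have variances $1+\mu^2z_{ik}^2$ and sub-Gaussian norm $O(\mu)$. By Lemma B.1(c), each entry of $A^\top RA$ is within $\widetilde O(\mu^2\|R\|_F)=\widetilde O(D^{-0.475})$ of its mean. The off-diagonal means vanish. With (10), we obtain, in operator norm,

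$$\theta(A^\top RA-I)=\mathrm{diag}\big(\phi_k(\gamma)\big)+\widetilde O(D^{0.54}),\qquad \phi_k(\gamma)=\mu^2\sum_it_i(\gamma)z_{ik}^2-\frac D\gamma. \tag{11}$$

By (6), $\phi_k(1)=D(\beta_k-1)+\widetilde O(D^{0.525})$. Moreover $D/2\le\phi_k'\le O(QD)$ for $|\gamma-1|\le h/2$.

*Step 6: part (b).* Take $\gamma=1$, so that $\theta=\zeta^*$. Let $A_j$ be column $j$ of $A$, and put

$$y=B^\top RA_j=(\theta-B^\top B)^{-1}B^\top A_j,\qquad v=(e_j,y).$$

Then $[A,B]v=\theta RA_j$, so

$$Cv-\theta v=\big(\theta(A^\top RA-I)e_j,\ 0\big).$$

This has norm $\widetilde O(D^{0.54})$ by (11), since $\beta_j=1$.

Next, Lemma B.1(c) gives $\|A_j\|^2\ge\sum_i\omega_i-o(D)$. Using (8), (11) and $r_i-\omega_i\le r_i^2$, we get

$$chD\,\|y\|^2\le y^\top(\theta-B^\top B)y=\theta A_j^\top RA_j-\|A_j\|^2\le\zeta^*-\sum_i\omega_i+o(D)\le3D.$$

By (5), $1\le\|v\|^2=O(1+\bar r)=O(\mu^2/\log^2D)$. The vector $w=v/\|v\|$ proves (b).

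*Step 7: part (c).* The matrix $AA^\top+BB^\top-\theta$ is congruent to $R^{1/2}AA^\top R^{1/2}-I$. The number of eigenvalues of $C$ above $\theta$ therefore equals the number of positive eigenvalues of the matrix in (11).

Take $\gamma=1\pm D^{-0.05}$. For $k\ne j$, separation shows that $\phi_k(\gamma)$ has the sign of $\beta_k-1$ and magnitude at least $D^{0.99}/2$. The entry $\phi_j(\gamma)$ has sign $\pm$ and magnitude at least $D^{0.95}/3$. Thus exactly $m_+$ eigenvalues exceed $\zeta(1-D^{-0.05})$, and exactly $m_++1$ exceed $\zeta(1+D^{-0.05})$. Now (7) gives (c). ∎

### C.2 Proof of the Theorem

We analyze an ideal run whose weights use the true supports. If that run decodes every support correctly, the actual run agrees with it by induction on the steps. It thus suffices to treat one step and one fold, and then take a union bound.

*Training.* Let $E$ be the span of the eigenvectors of $C$ with eigenvalue at least $\zeta^*-D^{0.96}$. Let $U_d$ contain the top $d$ eigenvectors, and let $W_0$ be the initialization. Matching the coordinates along $U_d$ shows that every unit vector of $E$ is within

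$$\Big(\frac{\lambda_{d+1}(C)}{\zeta^*-D^{0.96}}\Big)^{T}\,\|W_0\|\,\|(U_d^\top W_0)^{-1}\|$$

of the final column span.

The first factor is at most $\exp(-cD^{0.005})$ by Lemma C.1(a). The distance of each column of $U_d^\top W_0$ from the span of the others is the absolute value of a standard Gaussian. The last two factors are therefore at most $e^{O(\log^2D)}$ with high probability, and the whole expression is at most $D^{-10}$.

*Pruning.* Let $C'$ be the compression of $C$. By the min–max principle, $\lambda_k(C')\le\lambda_k(C)$ for all $k$, and $\lambda_k(C')\ge\lambda_k(C)-1$ for $k\le\dim E$.

Take $w$ from Lemma C.1(b), and let $w'$ be its projection onto $E$. Then $\|w-w'\|\le D^{-0.41}$ and $\|C'w'-\zeta^*w'\|\le2D^{0.55}$. Hence $\mathrm{dist}(w,\mathcal U)\le3D^{-0.35}$.

Let $u_0$ be the projection of $w/\langle w,M_j\rangle$ onto $\mathcal U$. It satisfies

$$\|u_0\|=O(\mu/\log D),\qquad |\langle u_0,M_k\rangle-\mathbf 1_{k=j}|=o(1/d)\quad\text{for all }k.$$

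*Selection.* If $\dim\mathcal U=1$, the selected vector is a nonzero multiple of $u_0$. Decoding is invariant under scaling up to sign, so we may take $u=u_0$. By Lemma C.1(c), this case always occurs for a separated step.

Otherwise, note that the references are independent of $\mathcal U$ given $M$, and that $\dim\mathcal U\le d$. With high probability, all $u\in\mathcal U$ with $\|u\|\le\|u_0\|$ then satisfy

$$|\langle u,\bar M_k-M_k\rangle|\le\|u_0\|\,\frac{\sqrt d+\log D}{\mu\sqrt\ell}=o(1/d).$$

So $u_0$ is feasible, and the selected vector is no longer than $u_0$. In both cases,

$$\|u\|=O(\mu/\log D),\qquad|\langle u,M_k\rangle-\mathbf 1_{k=j}|\le1/(50d)\quad\text{for all }k.$$

*Decoding.* For a held-out or fresh sample, the noise in $\langle u,x\rangle/\mu$ is Gaussian with variance $O(1/\log^2D)$. Hence $|\langle u,x\rangle/\mu-z_j|\le0.1$ with high probability.

Since $np_j\ge n\chi_j(S)\ge n_0\ge D^{0.98}$, every fold contains feature $j$ with high probability. Thus $b/\mu\in[0.45,0.55]$, and decoding is correct.

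Finally, a product with $C$ costs two queries, so the total is $O(d^2T)\le D^{0.05}$. ∎

## D Proof of Theorem 3.2

Condition on $Z_S$ and $M_S$, and subtract their contribution from $X$. From now on, $Z$ and $M$ denote the remaining columns. Write $\pi_{ik}$ for $\pi_{k,S}$ on sample $i$. The rows $z_i$ are independent and centered, with covariance $\mathrm{diag}(\pi_{ik})_k$. By (4) and Hoeffding's inequality, with high probability,

$$\sum_i\pi_{ik}^2\le(1-\epsilon/2)n_0\qquad\text{for all }k\notin S. \tag{12}$$

We assume (12), and set

$$L=D^{0.82},\qquad b_*=D^{0.425},\qquad a_*=(1+\epsilon/8)\,\mu b_*/\sqrt D,\qquad \nu=\mu a_*.$$

Then $\nu=(1+\epsilon/8)b_*/\sqrt{n_0}\le2D^{-0.065}$.

**Step 1: fresh noise.** Append a basis of the output subspace to the queries of the form $Xw$, which we call right queries. By Gram–Schmidt and padding, we may assume that right and left queries alternate, with at most $2q$ on each side. Each is either zero or a unit vector orthogonal to the earlier queries on its side.

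We use Gaussian conditioning, as in Simchowitz et al. (2018). For a new right query $w$, the component of $Xw$ along the earlier left queries is already known. Given $Z$, $M$ and the past, the noise in the orthogonal component is a fresh standard Gaussian. The same holds with the sides exchanged. The true answers can therefore be simulated from an oracle that returns

$$\mu Za+g\ \text{ with }a=M^\top w,\qquad\qquad \mu Mb+g'\ \text{ with }b=Z^\top u, \tag{13}$$

using independent standard Gaussian noise for each query. It suffices to treat this oracle.

**Step 2: scripts.** Let the oracle round the coordinates of $a$ and $b$ to multiples of $D^{-5}$. Summing the Gaussian mean shifts over all queries shows that this changes the joint law by at most $D^{-2}$ in total variation.

Let $\mathsf A$ and $\mathsf B$ have as columns the rounded vectors so far. We claim that, throughout the run,

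$$\|\mathsf A\|\le a_*,\qquad\|\mathsf B\|\le b_*. \tag{14}$$

Call an alternating list of at most $4q$ grid vectors that satisfies (14) a *script*. There are at most $\exp(O(qd\log D))\le e^{L/2}$ scripts. For a fixed script, consider the oracle that uses the listed vectors in (13), whatever the algorithm asks. Say that the script *fails* if the rounded true overlaps of the queries, up to and including the first query after the script ends, violate (14).

Run all these oracles with the same $Z$, $M$, noise and internal randomness. If the rounded run violates (14), its history before the first violation is a script, and that script fails. It remains to show that each fixed script fails with probability $O(e^{-L})$.

**Step 3: two Gaussian channels.** Fix a script. Its right answers form the matrix $\mu Z\mathsf A$ plus standard Gaussian noise. They can be generated from $\widetilde Z=\nu Z+G_1$ as

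$$\widetilde Z\mathsf A/a_*+G_2\,(I-\mathsf A^\top\mathsf A/a_*^2)^{1/2},$$

where the $G$'s are independent standard Gaussian matrices. In the same way, the left answers and the references can be generated from

$$\widetilde M=\kappa M+G_3,\qquad\kappa=\mu\sqrt{b_*^2+\ell}=(1+o(1))\mu b_*.$$

Let $W$ and $U$ have as columns the right and left queries. They are now functions of $\widetilde Z$, $\widetilde M$ and independent randomness. Put $\widehat M=\mathbb E[M\mid\widetilde M]$ and $\widehat Z=\mathbb E[Z\mid\widetilde Z]$.

**Step 4: overlap with the dictionary.** The entries of $\widehat M$ are i.i.d. centered Gaussians of variance at most $\kappa^2/D^2$. The residual $M-\widehat M$ is independent of $W$, and its entries are i.i.d. centered Gaussians of variance at most $1/D$. By Lemma B.1(b), except with probability $O(e^{-L})$,

$$\|M^\top W\|\le\frac\kappa D\big(\sqrt D+O(\sqrt L)\big)+O\big(\sqrt{L/D}\big)=(1+o(1))\frac{\mu b_*}{\sqrt D}. \tag{15}$$

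**Step 5: overlap with the latent signals.** Condition on the two channels and the auxiliary randomness. Then $U$ is fixed, and the rows of $Z-\widehat Z$ are independent, centered and of norm at most $2\sqrt d$. Apply Hoeffding's inequality over $1/4$-nets of the two unit spheres, which have at most $9^{2q+d}$ pairs of points. Except with probability $O(e^{-L})$,

$$\|(Z-\widehat Z)^\top U\|=O(\sqrt{dL})=o(b_*). \tag{16}$$

To bound $\widehat Z$, fix $Z$ and let $g_i$ be row $i$ of $G_1$. Then $\widehat z_i=\psi(1)$, where

$$\psi(\tau)=\frac{\mathbb E_z[ze^{\tau H(z)}]}{\mathbb E_z[e^{\tau H(z)}]},\qquad H(z)=\nu\langle g_i,z\rangle+\nu^2\big(\langle z_i,z\rangle-\|z\|^2/2\big),$$

and $z$ follows the prior of row $i$. We have

$$\psi(0)=0,\qquad\psi'(0)=\nu(\pi_{ik}g_{ik})_k+O(\nu^2d^{3/2}),\qquad\|\psi''\|\le2\sqrt d\,\|H\|_\infty^2.$$

The last bound holds because $\psi''$ is a centered third moment under the tilted law. Taylor's theorem gives $\widehat Z=\nu\Gamma+\mathcal E$, where $\Gamma_{ik}=\pi_{ik}g_{ik}$ and row $i$ of $\mathcal E$ has norm $O(\nu^2d^{3/2}(1+\|g_i\|^2))$. Since $n/n_0\le Q^3$,

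$$\mathbb E\|\mathcal E\|_F=O(\nu^2d^{5/2}\sqrt n)=O(D^{-0.025})\,\nu\sqrt{n_0}.$$

By (12), $\mathbb E\Gamma^\top\Gamma$ is diagonal with norm at most $(1-\epsilon/2)n_0$, and each entry of $\Gamma^\top\Gamma$ has variance at most $2n_0$. Hence $\mathbb E\|\Gamma\|^2\le(1-\epsilon/2)n_0+d\sqrt{2n_0}$, and

$$\mathbb E\|\widehat Z\|\le(1+\epsilon/8)(1-\epsilon/4+o(1))\,b_*\le(1-\epsilon/10)\,b_*.$$

The Jacobian of $\widehat z_i$ in $g_i$ is $\nu$ times a posterior covariance, so its norm is at most $\nu d\le1$. By Lemma B.1(a), $\|\widehat Z\|$ exceeds its mean by at most $\sqrt{2L}=o(b_*)$, except with probability $e^{-L}$. Together with (16), this gives

$$\|Z^\top U\|\le(1-\epsilon/20)\,b_*. \tag{17}$$

**Step 6: conclusion.** Bounds (15) and (17) imply (14) with room for rounding. Each script thus fails with probability $O(e^{-L})$, and (14) holds in the rounded run except with probability $O(e^{-L/2})$. On that event, $\mu\|\Pi M\|\le2\nu\le D^{-0.06}$.

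Deleting the features outside $S$ shifts the Gaussian vector $\Pi x$ by at most $D^{-0.06}\sqrt d\le D^{-0.05}$. This bounds the total variation distance.

For the orthonormal case, write the full Gaussian dictionary in QR form as $VR$. The factor $V$ is uniform and independent of $R$. The nonzero entries of $R$ are independent scaled Gaussian and chi variables, so the event $\|R-I\|\le D^{-5}$ has probability at least $e^{-O(d^2\log D)}$. Conditioning on this event leaves the bound $O(e^{-L/2})$ negligible, and it does not affect (12) or the rounding estimate. On the event, replacing $VR$ by $V$ changes the law of the data by at most $D^{-2}$ in total variation. ∎

## E Proof of Theorem 3.3

Condition and subtract as in Appendix D, and also condition on the differences of the views. We work on the event that $\sum_{i\ge3}\pi_{ik}^2\le n_0-2$ for all $k\notin S$. It has high probability and is independent of samples 1 and 2.

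Put $y=z_{1j}z_{2j}$, so that $\mathbb Ey=0$ and $\mathbb Ey^2=\pi_{1j}\pi_{2j}$. Let $\Sigma$ be the cumulant sum in Lemma B.2, with $Y=\mu ZM^\top$ and $K=\lfloor D^{0.1}\rfloor$.

**Step 1: removing the dictionary.** We condition on the latent variables, following Even et al. (2025). Given $Z$, the matrix $Y$ is centered Gaussian, with

$$\mathrm{Cov}(Y_{ia},Y_{i'a'})=(\mu^2/D)\,G_{ii'}\mathbf 1_{a=a'},\qquad G=ZZ^\top.$$

By the law of total cumulance, the terms with $k$ odd vanish. For $k=2r$, the cumulant equals

$$(\mu^2/D)^r\sum_{\mathcal P}\delta_{\mathcal P}(a)\ \kappa\big(y,(G_{i_si_t})_{\{s,t\}\in\mathcal P}\big).$$

Here $\mathcal P$ ranges over the pairings of $[2r]$, and $\delta_{\mathcal P}$ indicates that paired column indices agree. For every $\mathcal P$, the squares of the last factor sum over the row indices to

$$K_r=\sum_{i\in[n]^{2r}}\kappa(y,G_{i_1i_2},\dots,G_{i_{2r-1}i_{2r}})^2.$$

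By Wick's formula, with $g$ standard Gaussian in $\mathbb R^D$,

$$\sum_{\mathcal P,\mathcal P'}\langle\delta_{\mathcal P},\delta_{\mathcal P'}\rangle=(2r-1)!!\ \mathbb E\|g\|^{2r}\le2(2r-1)!!\,D^r,$$

since $r^2=o(D)$. Cauchy–Schwarz in the row indices now gives

$$\Sigma\le2\sum_{1\le r\le K/2}\frac{K_r}{2^rr!\,n_0^{\,r}}. \tag{18}$$

**Step 2: counting graphs.** A tuple $i$ defines a multigraph with $r$ ordered, oriented edges. Add a root edge $\{1,2\}$ for $y$. The cumulant vanishes unless this graph is connected, by independence of the rows. It also vanishes unless all degrees are even, by flipping the sign of a row. Sohn and Wein (2025) use a related graph expansion for the spiked Wigner model.

If the graph has $v$ vertices, define its excess as

$$e=r+1-v=\sum_{\text{vertices}}(\deg/2-1).$$

A *shape* is a tuple up to renaming the vertices other than 1 and 2. Encode a shape by an Euler tour that starts along the root edge. It suffices to specify the order and orientation of the other edges, and the position and identity of the $e$ repeated visits. There are thus at most $2^rr!\,(r+1)^{2e}$ shapes of excess $e$.

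**Step 3: bounding one shape.** Expand the cumulant over partitions of the edges. A partition with $b$ blocks has a coefficient of magnitude $(b-1)!$. Then expand $G_{ii'}=\sum_kz_{ik}z_{i'k}$, which colors each edge by a feature. The root edge has color $j$.

By independence of the signs, a term vanishes unless each color has even degree at each vertex within each block. In that case we can pair the half-edges at every vertex, respecting blocks and colors. This decomposes the graph into closed trails, each of one color and within one block. We count these choices as follows.

- There are at most $\prod(\deg-1)!!\le(2r+2)^e$ ways to pair the half-edges.
- Each pairing gives at most $e+1$ trails, since $e+1$ is the dimension of the cycle space. There are thus at most $d^e$ colorings of the trails.
- The sum of $(b-1)!$ over partitions of the trails counts ordered partitions with the root trail in the first block. It is at most $(e+1)^e\le(2r+2)^e$.

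In each term, assign every vertex $i$ the color $k(i)$ of one trail through it, using the root trail for vertices 1 and 2. The product of moments is then at most $\prod_i\pi_{i,k(i)}$.

So $|\kappa|$ is at most a sum of $(2r+2)^{2e}d^e$ such products, from a list that depends only on the shape. Apply Cauchy–Schwarz and sum over the names of the other $v-2$ vertices, using $\sum_i\pi_{ik}^2\le n_0$. The contribution of the shape to $K_r$ is at most

$$(2r+2)^{4e}d^{2e}\,\pi_{1j}^2\pi_{2j}^2\,n_0^{\,r-1-e}.$$

**Step 4: summation.** We have $(K+2)^6d^2/n_0\le1/2$. Substituting the last two steps into (18) gives

$$\Sigma\le\frac{2\pi_{1j}^2\pi_{2j}^2}{n_0}\sum_{1\le r\le K/2}\ \sum_{e\ge0}\Big(\frac{(K+2)^6d^2}{n_0}\Big)^e\le\frac{2K}{n_0}\,\pi_{1j}\pi_{2j}.$$

By Lemma B.2, the conditional error is at least $(1-2D^{-0.88})\pi_{1j}\pi_{2j}$. Our event is independent of $\pi_{1j}\pi_{2j}$, whose mean is $p_j^2$. Taking expectations proves the theorem. ∎

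## F Proofs of the Corollaries

**Proof of Corollary 3.4.** In every step used below, the conditional probability has one nonzero value and the target has frequency at least $p_j$. The second requirement in (3) therefore holds by Remark 1.

(a) We have $\chi_k(S)=p_k^2$ for every $S$. For recovery, use the step $(j,\emptyset)$. For the lower bounds, take $S=\{k:p_k>p_j\}$.

(b) We have $\chi_k(S)=p_k^2/\sum_{l\notin S}p_l$. For recovery, use the steps $(k,[k-1])$ for $k\le j$. For the lower bounds, let $k$ attain the maximum in $n_j^*$. Then $S=[k-1]$ satisfies (4) and omits $j$.

(c) The root has frequency 1, so its step with $S=\emptyset$ is admissible. Follow the path from the root to $j$, taking $S$ to be the parent of the current node $k$. Then $\chi_k(S)=p_k^2/p_{\mathrm{parent}}\ge p_j/\log^2D$, so every step is admissible. ∎

**Proof of Corollary 3.5.** Comparison with an integral gives

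$$\frac{\sum_{l\ge k}p_l}{p_k^2}\le H\Big(k^\alpha+\frac{k^{\alpha+1}}{\alpha-1}\Big),$$

with asymptotic equality when $k\to\infty$ and $k=o(d)$. Hence $n_j^*=(1+o(1))(j/J)^{\alpha+1}n$ for $j$ of order $J$. Also $np_j/n_0\ge J/(\alpha-1)\ge\log^2D$ for $j\le J$. The argument for Corollary 3.4(b), with a smaller constant in place of $\epsilon$, gives both thresholds.

In the step $(j,[j-1])$, we have $\beta_k=0$ for $k<j$ and $\beta_k=p_k/p_j\le1-1/d$ for $k>j$. The step is thus separated with $m_+=0$, and Algorithm 1 selects the top eigenvector. The matrix $C$ is a positive multiple of $\sum x_ix_i^\top$, summed over the samples in $I$ that have no decoded class. Its top eigenvector and the decoding rule do not depend on that multiple. These rounds therefore need neither labels nor frequencies. ∎
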